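# The Price of Interim Credibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax regret rule can prescribe an action that is inferior at every state in the realized confidence set. We ask how much of the ex ante guarantee survives when the decision maker cannot commit to such actions. In a coin-flip experiment with binary outcomes, we find the exact optimal rule for every sufficiently large sample size $N$: follow the significance test when it rejects, and Stoye's minimax rule otherwise. At critical value $c$, this raises worst-case regret by an explicit multiple of $N^{-7/4}e^{-c\sqrt N}$, to leading order. In evidence aggregation, the same recipe is optimal only among monotone rules. A better rule counts nearly significant evidence for a policy against it, and we determine its advantage as $c\to\infty$.

## 1 Introduction

The guarantee attached to a statistical decision rule presumes that the decision maker (DM) will follow the rule at every data realization. Lim and Park (2026) give reasons to doubt this for two well-known minimax regret rules. Both the treatment rule of Stoye (2009) and the evidence aggregation rule of Yata (2021) can reject a policy whose confidence interval lies entirely above zero. Few regulators would carry out that instruction.

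Lim and Park respond with dynamically consistent criteria, under which the DM optimizes against interim beliefs such as a confidence set. They compare rules by their interim prescriptions and do not measure the effect on the ex ante guarantee. This leaves a natural question. Among all dynamically consistent rules whose interim beliefs respect a given confidence interval, which has the smallest worst-case regret, and how far is it from the minimax value? We call this gap the *price of interim credibility*. It is the most that a minimax regret DM would pay for the ability to commit.

Our first set of results concerns treatment choice. Consider a naive DM who plans on Stoye's rule and abandons it whenever the confidence interval contradicts it. In all sufficiently large samples, her behavior is *exactly* optimal among credible rules, so anticipating her deviations would gain her nothing. The price she pays is of order $N^{-7/4}e^{-c\sqrt N}$, and we identify the constant. The as-if rule used by Lim and Park gives up at least a multiple of $N^{-3/2}$.

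Our second set of results shows that anticipation does matter in evidence aggregation. The naive rule is exactly optimal among credible rules that are monotone in the evidence, but some non-monotone credible rule is strictly better. We derive both prices to leading order as the critical value grows. At Lim and Park's parameter values, anticipation removes about nine tenths of the price in this limit.

### 1.1 Related Literature

The conflict between ex ante optimality and conditional evidence is classical (Berger, 1985, Section 1.6), and Stoye (2009) points it out for his own rule. Lim and Park (2026) formalize it and supply the criteria used here, which include the as-if optimization of Manski (2021). Aradillas Fernández et al. (2024) and Lim (2026) study the corresponding conflict for robust Bayesian criteria. The distinction between naive and sophisticated agents is due to Strotz (1955).

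In treatment choice, the empirical success rule of Manski (2004) is credible. Hirano and Porter (2009) show that it is locally minimax to first order, and the web appendix to Stoye (2009) bounds its excess regret numerically from below. Tetenov (2012) and Manski and Tetenov (2016) study the regret of rules that keep the status quo unless a test rejects. Our constraint instead leaves the action free when the evidence is insignificant. In evidence aggregation, Montiel Olea, Qiu, and Stoye (2025, Proposition 1) show that the minimax rule is unique in the regime we consider, so no credible rule is minimax. To our knowledge, the constrained problem has not been studied in either setting.

Optimizing one criterion subject to a constraint drawn from another goes back to Hodges and Lehmann (1952). The solution in Section 3 has the limited translation form of Efron and Morris (1971).

Section 2 defines the price of credibility. Sections 3 and 4 treat the two applications, and Section 5 concludes. Proofs not given in the text are in the appendix.

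## 2 Model

### 2.1 Preliminaries

The DM observes $z\sim P_\theta$, with density $f_\theta$, and chooses the probability $a\in[0,1]$ of adopting a policy whose welfare effect is $\tau(\theta)$. The regrets of an action $a$ and of a rule $\delta:Z\to[0,1]$ are
$$\operatorname{reg}(a,\theta)=\tau(\theta)\big(\mathbf 1\{\tau(\theta)>0\}-a\big),\qquad R(\delta,\theta)=\mathbb E_\theta[\operatorname{reg}(\delta(z),\theta)].$$
She also computes a confidence interval $[L(z),U(z)]$ for $\tau(\theta)$. Let $\hat\Theta(z)$ be the nonempty set of states whose effect lies in it. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.2 Interim Decisions

Lim and Park's dynamically consistent minimax regret criterion assigns a set of beliefs $\mathcal Q_z\subseteq\Delta(\Theta)$ to each realization. It is optimized by solving, at each $z$,
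$$\min_{a\in[0,1]}\ \sup_{\pi\in\mathcal Q_z}\mathbb E_\pi[\operatorname{reg}(a,\theta)].\tag{1}$$

**Definition 1 (Credibility).** *A rule $\delta$ is credible if, at every $z$, the action $\delta(z)$ solves (1) for some nonempty $\mathcal Q_z\subseteq\Delta(\hat\Theta(z))$.*

**Lemma 1.** *Suppose some state has $\tau(\theta)=0$. Then $\delta$ is credible if and only if $\delta=1$ on $\{L>0\}$ and $\delta=0$ on $\{U<0\}$.*

*Proof.* If $L>0$, then $a=1$ is the only action with zero regret under any permitted belief. The case $U<0$ is symmetric. If $L\le0\le U$, a point mass on a state with zero effect is permitted and makes every action optimal. ∎

### 2.3 Ex Ante Decisions

For any rule $\delta$, let $\delta^\circ$ equal $1$ on $\{L>0\}$, equal $0$ on $\{U<0\}$, and agree with $\delta$ elsewhere. Given a minimax regret rule $\delta^*$, the *naive rule* is $\delta^{\rm nv}=(\delta^*)^\circ$. Define
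$$V^*=\inf_\delta\sup_\theta R(\delta,\theta),\qquad V^{\rm cr}=\inf_{\delta\text{ credible}}\sup_\theta R(\delta,\theta),\qquad V^{\rm nv}=\sup_\theta R(\delta^{\rm nv},\theta).$$
Then $V^*\le V^{\rm cr}\le V^{\rm nv}$. The price of interim credibility is $V^{\rm cr}-V^*$.

## 3 Application: Treatment Choice

### 3.1 Setup

Each of $N$ subjects is assigned to treatment $0$ or $1$ by an independent fair coin and yields a binary outcome. The state is the pair of success probabilities $(\mu_0,\mu_1)\in[0,1]^2$, and $\tau=\mu_1-\mu_0$. Let $N_t$ and $\bar y_t$ be the size and success rate of arm $t$. As in Lim and Park (2026), we use the Wald interval
$$[L,U]=\hat\tau\pm c\,\widehat{\rm se},\qquad \hat\tau=\bar y_1-\bar y_0,\qquad \widehat{\rm se}^2=\frac{\bar y_1(1-\bar y_1)}{N_1}+\frac{\bar y_0(1-\bar y_0)}{N_0}.$$
If an arm is empty, set $[L,U]=[-1,1]$. The critical value may vary with $N$, subject to
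$$(\log N)^3/\sqrt N\le c\le\bar c\tag{2}$$
for a fixed $\bar c$. This covers every fixed $c>0$ in large samples.

### 3.2 Ex Ante Decision

**Fact 1 (Stoye, 2009, Proposition 1(ii)).** *Let $I_N=N_1(\bar y_1-\frac12)-N_0(\bar y_0-\frac12)$. The rule $\delta^*=\mathbf 1\{I_N>0\}+\frac12\mathbf 1\{I_N=0\}$ is minimax regret optimal.*

The variable $I_N+N/2$ is binomial with success probability $(1+\tau)/2$. Hence the regret of $\delta^*$ is a function $G_N(|\tau|)$, and $\sqrt N\,G_N(h/\sqrt N)\to h\Phi(-h)$ uniformly on bounded sets of $h\ge0$. The limit has a unique maximizer $h^*\approx0.752$, where it is approximately $0.170$.

### 3.3 Credible Decision

**Theorem 1.** *There is $N_0$, depending only on $\bar c$, such that for all $N\ge N_0$ and all $c$ satisfying (2),*
$$V^{\rm cr}=V^{\rm nv}.$$
*Every credible rule attaining this value agrees with $\delta^{\rm nv}$ wherever $I_N\ne0$.*

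The optimal rule is itself a form of as-if optimization. The DM moves the unbiased estimate $2I_N/N$ to the nearest point of $[L,U]$ and acts as if that point were the true effect.

**Theorem 2.** *As $N\to\infty$, uniformly over $c$ satisfying (2),*
$$V^{\rm cr}-V^*=(1+o(1))\,B_N\,\frac{e^{c^2/3}}{\sqrt c}\,N^{-7/4}e^{-c\sqrt N}.$$
*Here $B_N=B$ for even $N$ and $B_N=B\cosh1$ for odd $N$, where*
$$B=\frac{h^{*2}e^{-h^{*2}/2}}{\pi\sinh^21}\approx0.098.$$

At $N=1100$, the sample size in Stoye's example, and $c=1.645$, the leading term is about $2\times10^{-30}$, while $V^*\approx0.005$. This evaluates an asymptotic formula and is not a finite-sample bound.

The as-if rule in Section 7.2 of Lim and Park (2026) follows the sign of $\hat\tau$. Its price is of a different order.

**Proposition 1.** *There is $K>0$ such that, for all large $N$, every rule that equals $1$ when $\hat\tau>0$ and $0$ when $\hat\tau<0$ has worst-case regret at least $V^*+KN^{-3/2}$.*

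### 3.4 Discussion

Lim and Park's Figure 1 shows that $\delta^*$ contradicts the test with non-negligible probability. The price is nevertheless small because, at the effect sizes that determine worst-case regret, deviating helps everywhere outside a thin strip of states.

**Proposition 2.** *Fix $0<h_0<h_1$ and assume (2). For all large $N$, $R(\delta^{\rm nv},\theta)<R(\delta^*,\theta)$ whenever*
$$h_0\le\sqrt N|\tau|\le h_1\quad\text{and}\quad|\mu_0+\mu_1-1|\ge2c^{-1/2}N^{-3/4}.$$

Inside the strip, a contradiction requires an unusual arm imbalance together with an unusual pooled success rate. The product of these two roughly standard normal statistics must exceed about $c\sqrt N$, which gives the exponent in Theorem 2. The same bound applies to other ex ante rules.

**Proposition 3.** *Fix $c>0$ and $\varepsilon\in(0,\frac12)$. Call $\delta$ symmetric if exchanging the treatment labels turns $\delta$ into $1-\delta$. Uniformly over symmetric rules and $\theta\in[\varepsilon,1-\varepsilon]^2$,*
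$$R(\delta^\circ,\theta)\le R(\delta,\theta)+e^{-(1-o(1))c\sqrt N}.$$

This bounds the price of credibility for every Gamma-minimax regret criterion whose set of priors is supported on that square and is invariant to relabeling. By convexity, such a criterion has a symmetric solution.

**Remark 1 (Efficiency).** Take $c=1/\log N$. The naive rule is then eventually credible at any fixed critical value, and its worst-case regret exceeds $V^*$ by less than $e^{-\sqrt N/\log N}$. If $\mu_0\to\mu\in(0,1)$ and $\sqrt N\tau\to h>0$, then $\hat\tau/\widehat{\rm se}$ has a normal limit, so the rule agrees with the empirical success rule with probability tending to one. Its regret times $\sqrt N$ therefore tends to $h\Phi\big(-h/(2\sqrt{\mu(1-\mu)})\big)$, compared with $h\Phi(-h)$ for $\delta^*$. One rule thus has both the local performance of the empirical success rule and, up to an error smaller than every power of $N$, Stoye's guarantee.

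## 4 Application: Evidence Aggregation

### 4.1 Setup

We use Lim and Park's two-study version of the model of Ishihara and Kitagawa (2021), with the variance normalized to one. The DM observes independent $z_i\sim N(\theta_i,1)$ for $i=1,2$. The target effect is $\tau=\theta_3$, and the state space is defined by $|\theta_i-\theta_3|\le C_i$, with $C_1>C_2\ge0$.

Let $A(z)=\max_i(z_i-C_i)$. Intersecting the intervals implied by the two studies gives $[L,U]=[A(z)-c,\ c-A(-z)]$ for a critical value $c>0$. If the endpoints cross, Lim and Park increase $c$ until they meet, and we do the same. In either case,
$$L>0\iff A(z)>\max\{c,A(-z)\},\qquad U<0\iff A(-z)>\max\{c,A(z)\}.\tag{3}$$
Up to a null set, credibility leaves the action free exactly on the box $\{|z_1|\le k_1,\ |z_2|\le k_2\}$, where $k_i=c+C_i$.

### 4.2 Ex Ante Decision

Let $\epsilon^*$ maximize $(\epsilon+C_2)\Phi(-\epsilon)$ over $\epsilon\ge0$.

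**Fact 2 (Yata, 2021, as stated in Lim and Park, 2026, Fact 2).** *If $2\phi(0)C_2<1$ and $\epsilon^*<C_1-C_2$, then $\delta^*=\mathbf 1\{z_2\ge0\}$ is minimax regret optimal.*

We maintain these conditions and set $x^*=\epsilon^*+C_2$ and $p=\Phi(-\epsilon^*)$. The first condition gives $\epsilon^*>0$, so $p<\frac12$. The strictly log-concave function $x\Phi(C_2-x)$ is maximized over $x>0$ at $x^*\in(C_2,C_1)$, and $V^*=x^*p$.

### 4.3 Credible Decision

The next theorem assumes
$$\sup_{x\in[0,C_2]\cup[C_1,\infty)}x\,[\Phi(C_2-x)+\bar\Phi(c+x)]<V^*.\tag{4}$$
This holds for all large $c$. At Lim and Park's values $C_1=2$ and $C_2=1$, it holds for every $c\ge1.6$, since the left side is below $0.505$ and $V^*>0.506$. That range includes both critical values they use.

**Theorem 3.** *Under (4), $\delta^{\rm nv}$ minimizes worst-case regret among credible rules that are nondecreasing in $z_1$. Nevertheless,*
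$$V^*<V^{\rm cr}<V^{\rm nv}.$$

**Theorem 4.** *As $c\to\infty$,*
$$V^{\rm cr}-V^*\sim x^*\big(\tfrac12-p\big)\bar\Phi(c+x^*),\qquad V^{\rm nv}-V^*\sim x^*(1-p)\bar\Phi(c+x^*).$$

For $C_1=2$ and $C_2=1$, we have $p\approx0.4475$, and the limiting ratio of the two prices is about $0.095$.

### 4.4 Discussion

A DM who will defer to a significant result from the first study can be exploited. Nature gives that study a mean whose sign is opposite to the target effect. A sophisticated DM defends herself where her action is still free. In the rule constructed for Theorem 4, a large but insignificant $z_1$ slightly *raises* the threshold that $z_2$ must clear. Theorem 3 shows that some such non-monotonicity is necessary for any improvement on the naive rule.

## 5 Conclusion

In the coin-flip experiment, commitment has almost no value, and letting the test override the minimax rule is exactly the best credible policy in large samples. In evidence aggregation, the same override is the best monotone credible policy, but it is not the best credible policy.

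Our proof of Theorem 1 gives no explicit $N_0$, and we do not know whether the theorem holds at every sample size. Section 3 is also limited to binary outcomes.

## Appendix A: Proofs

### A.1 Symmetry

Both models have a reflection $\theta\mapsto\theta'$, $z\mapsto z'$ such that $f_{\theta'}(z')=f_\theta(z)$, $\tau(\theta')=-\tau(\theta)$, and $L(z')=-U(z)$. It exchanges the treatment labels in Section 3 and changes signs in Section 4. For any rule $\delta$ and any $\theta$ with $\tau>0$,
$$\frac{R(\delta,\theta)+R(\delta,\theta')}2=\frac\tau2\Big[1-\int\delta\,(f_\theta-f_{\theta'})\Big].\tag{5}$$
Suppose $\delta$ is symmetric, meaning $\delta(z')=1-\delta(z)$ almost everywhere. Then the left side equals $R(\delta,\theta)$, and $\delta^\circ$ is also symmetric. Reflecting $\{L>0\}$ onto $\{U<0\}$ gives
$$R(\delta^\circ,\theta)-R(\delta,\theta)=\tau\int_{\{U<0\}}\delta\,(f_\theta-f_{\theta'}).\tag{6}$$

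### A.2 Lemmas for Treatment Choice

Assume (2) and put $\lambda=c\sqrt N$. The letter $K$ denotes a positive constant that may change from line to line. Constants and error terms are uniform in $c$.

Code each subject's treatment and outcome as $\sigma_n,\chi_n\in\{-1,1\}$, and let
$$X=\sum_n\sigma_n\chi_n=2I_N,\qquad D=\sum_n\sigma_n,\qquad W=\sum_n\chi_n.$$
On these variables, a bar denotes division by $N$ and a tilde division by $\sqrt N$. We index states by $d=\mu_1-\mu_0$ and $b=\mu_0+\mu_1-1$, and write $\mathcal O=\{U<0\}$. For $d>0$, Hoeffding's inequality, applied conditionally on the assignments for the last bound, gives
$$P(|D|>\tfrac N2)\le2e^{-N/8},\quad P_\theta(X\le0)\le e^{-Nd^2/2},\quad P_\theta(\mathcal O)\le e^{-3Nd^2/8}+2e^{-N/8}.\tag{7}$$

**Lemma A.1.** *On $\mathcal O$, we have $X<DW/N$. If $|D|\le N/2$, then $\mathcal O$ occurs if and only if $X<DW/N-\kappa$, where*
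$$\kappa=\kappa(D,W)=\lambda\sqrt{(1-\bar D^2)(1-\bar W^2)}+O\big(|\bar D\bar W|+N^{-1/2}\big).$$

*Proof.* Let $T=X-DW/N$. When both arms are nonempty, direct calculation gives $T=N(1-\bar D^2)\hat\tau$ and
$$N(1-\bar D^2)\,\widehat{\rm se}^2=1-\bar W^2+4\bar D\bar W\hat\tau-(1+3\bar D^2)\hat\tau^2.$$
Thus $\mathcal O$ occurs if and only if $T<0$ and
$$\Big(1+\frac{c^2(1+3\bar D^2)}{N(1-\bar D^2)}\Big)T^2-4c^2\bar D\bar W\,T-\lambda^2(1-\bar D^2)(1-\bar W^2)>0.$$
Take $-\kappa$ to be the smaller root, which is nonpositive. For $|D|\le N/2$, the leading coefficient is $1+O(1/N)$, and the quadratic formula gives the expansion. ∎

Let $P_0$ be the uniform distribution on samples. The likelihood ratio of the state $(d,b)$ to $P_0$ is
$$\ell_{d,b}=\prod_n(1+b\chi_n+d\sigma_n\chi_n)=\exp\{N\gamma+\beta W+\eta(X-\rho D)\},$$
where
$$\gamma=\tfrac14\log\big[((1+d)^2-b^2)((1-d)^2-b^2)\big],\qquad \beta=\tfrac14\log\frac{(1+b)^2-d^2}{(1-b)^2-d^2},$$
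$$\eta=\tfrac14\log\frac{(1+d)^2-b^2}{(1-d)^2-b^2},\qquad \eta\rho=\tfrac14\log\frac{1-(b-d)^2}{1-(b+d)^2}.$$
As $d\to0$, uniformly for real $|b|\le1-\varepsilon$ or complex $|b|\le\frac12$,
$$\begin{gathered}\gamma=\tfrac12\log(1-b^2)+O(d^2),\qquad \beta=\operatorname{artanh}b+O(|b|d^2),\\ \eta=\frac{d\,(1+O(d^2))}{1-b^2},\qquad\rho=b\,(1+O(d^2)).\end{gathered}\tag{8}$$
Near the origin, $\gamma=-(b^2+d^2)/2+O(|b|^4+d^4)$.

Put $\omega=\delta^*\mathbf 1_{\mathcal O}$ and $J=X-\rho D$. By (6), for $d>0$,
$$R(\delta^{\rm nv},\theta)=G_N(d)+d\,H(d,b),\tag{9}$$
where
$$H(d,b)=\mathbb E_0[\omega(\ell_{d,b}-\ell_{-d,b})]=2e^{N\gamma}\,\mathbb E_0[\omega e^{\beta W}\sinh(\eta J)].\tag{10}$$
We use the exponential form only away from the boundary of the state space. Changing the signs of all $\sigma_n$ and $\chi_n$ preserves $X$ and $\omega$, while reversing $D$ and $W$. Hence $H$ is an even polynomial in $b$.

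The next lemma describes the samples on which the test overrides $\delta^*$. Define
$$\Lambda_N=\frac{e^{-\lambda+c^2/3}}{\pi\sqrt{N\lambda}},\qquad M=\big||\tilde D|-\sqrt\lambda\big|+\big||\tilde W|-\sqrt\lambda\big|.$$

**Lemma A.2.** *(i) For each fixed integer $k\ge0$, $P_0(\mathcal O,X=k)\sim\Lambda_Ne^{-k}$ along $N\equiv k\pmod 2$.*

*(ii) $\mathbb E_0\big[\mathbf 1\{\mathcal O,X\ge0\}\,e^{3X/4+M}\big]\le K\Lambda_N$.*

*Proof.* Let $r=(\tilde D^2+\tilde W^2)/2$. On the event in (ii), $0\le X<\tilde D\tilde W\le r$. Under $P_0$, the variables $D$ and $W$ are independent, so each value of the pair has probability at most $e^{-r}$ by Hoeffding's inequality. If $r>8\lambda$, then $M\le3\sqrt r$. That region therefore contributes at most
$$(N+1)^2\sup_{r>8\lambda}e^{-r/4+3\sqrt r}=o(\Lambda_N)$$
to either claim. From now on, restrict attention to $r\le8\lambda$ and $0\le k\le8\lambda$.

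Given $X=k$, the variables $S_\pm=(W\pm D)/2$ are independent sums of $n_\pm=(N\pm k)/2$ fair signs. Put
$$u=S_+\sqrt{2/N},\qquad v=S_-\sqrt{2/N},\qquad Y=S_+^2/(2n_+)-\lambda.$$
Then $\tilde D\tilde W=(u^2-v^2)/2$, $r=(u^2+v^2)/2$, and $u^2/2=(1+k/N)(\lambda+Y)$. Lemma A.1 gives $\kappa=\lambda(1-r/N)+O(N^{-1/2})$. Since $\lambda^2/N=c^2$, the event $\mathcal O$ becomes
$$Y>k+v^2/2-c^2+O\big((1+k+v^2)/\sqrt N\big).\tag{11}$$

Cramér's theorem (Feller, 1971, Section XVI.7) states that a sum $S$ of $n$ fair signs satisfies
$$P(|S|>x\sqrt n)\sim\sqrt{2/\pi}\;x^{-1}\exp\{-x^2/2-x^4/(12n)\}$$
when $x\to\infty$ and $x=O(n^{1/4})$. Thus, uniformly for $-K\le y\le7\lambda$,
$$P_0(Y>y\mid X=k,v)\sim\frac1{\sqrt{\pi(\lambda+y)}}\exp\Big\{-\lambda-y-\frac{(\lambda+y)^2}{3n_+}\Big\}.\tag{12}$$

Fix $k$. For bounded $v$, equations (11) and (12) show that $\mathcal O\cap\{r\le8\lambda\}$ has conditional probability asymptotic to $(\pi\lambda)^{-1/2}e^{-\lambda+c^2/3-k-v^2/2}$. For every $v$, this probability is at most $K\lambda^{-1/2}e^{-\lambda}$. The variable $v$ is asymptotically standard normal, so $\mathbb E_0[e^{-v^2/2}\mid X=k]\to2^{-1/2}$. Multiplying by $P_0(X=k)\sim\sqrt{2/(\pi N)}$ proves (i).

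For (ii), on the event in question we have $0.9k-K\le Y\le7\lambda$. Also $|u|>|v|$, so $|\tilde D|$ and $|\tilde W|$ are the two numbers $(|u|\pm|v|)/\sqrt2$. It follows that $M\le2|v|+K(1+|Y|)/\sqrt\lambda$, and hence
$$3k/4+M\le0.9Y+2|v|+K$$
for large $N$. By (12), the expectation conditional on $X=k$ and $v$ is at most $K\lambda^{-1/2}e^{-\lambda-0.09k+2|v|}$. Now use $\mathbb E_0[e^{2|v|}\mid X=k]\le K$ and $P_0(X=k)\le K/\sqrt N$, and sum over $k$. ∎

The main step is to show that overriding $\delta^*$ does not move Nature away from $b=0$.

**Lemma A.3.** *Fix $0<h_0<h_1$. For all large $N$ and all states with $h=d\sqrt N\in[h_0,h_1]$:*

*(i) $H(d,b)<0$ if $|b|\ge2/\sqrt{N\lambda}$;*

*(ii) $H(d,b)<H(d,0)$ if $b\ne0$.*

*Proof.* By evenness, take $b\ge0$. By a subsequence argument, we may assume that $h$ converges and that the parity of $N$ is fixed. We move inward from the boundary of the state space.

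*Case 1: $b>1-\varepsilon$, for a small $\varepsilon$ chosen here.* Both success probabilities exceed $1-\varepsilon$. Given assignments with $|D|\le N/2$, both $\operatorname{Var}(\hat\tau)$ and $\mathbb E[\widehat{\rm se}^2]$ are at most $8\varepsilon/N$. The naive rule adopts unless $\hat\tau\le d/2$ or $c\,\widehat{\rm se}\ge d/2$. By Markov's inequality, its error probability is at most $32\varepsilon(1+\bar c^2)/h_0^2+o(1)$. The error probability of $\delta^*$ is at least $\Phi(-h_1)-o(1)$. Fixing $\varepsilon$ small enough gives $H(d,b)<0$.

*Case 2: $N^{-1/2}\le b\le1-\varepsilon$.* By (8), $e^{N\gamma+\beta W}$ is within constant factors of $\ell_{0,b}$. It therefore suffices to show that, in the state $(0,b)$, the expected positive part of $\omega\sinh(\eta J)$ is negligible relative to its expected negative part.

Consider first the positive part. Samples with $|D|>N/2$ contribute at most $2e^{-N/8+K\sqrt N}$. For the others, put $\xi=(W-Nb)/\sqrt N$ and $r=(\tilde D^2+\xi^2)/2$. We have $\kappa\ge\lambda(1-\bar D^2-\bar W^2)-K$ and
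$$\bar W^2\le\frac{b^2}{1-\varepsilon}+\frac{\xi^2}{\varepsilon N}\le b+\frac{\xi^2}{\varepsilon N}.$$
On $\mathcal O$, it follows that
$$J\le\tilde D\xi-\kappa+K\le(1+K/\sqrt N)\,r-\lambda(1-b)+K.$$
If $J>0$, this implies $\sinh(\eta J)\le e^{J/2}\le Ke^{r-\lambda(1-b)}$. The variables $D$ and $W$ are again independent, and each value of the pair has probability at most $e^{-r}$. The expected positive part is thus at most
$$KN^2e^{-\lambda(1-b)}.\tag{13}$$

For the negative part, one $2\times2$ table of counts suffices. Let $w=\max\{b\sqrt N,\sqrt\lambda\}$, and let $K_1$ be a large constant. Choose a table with $X\in\{1,2\}$ whose $(D,W)$ is within $2$, in each coordinate, of
$$\big(\sqrt N(\lambda+K_1)/w,\ \sqrt N\,w\big).$$
Such a table exists for large $N$, by rounding $S_\pm$ to the required parities. It has $DW/N\ge\lambda+K_1-3$ and $\kappa\le\lambda+K$, so it lies in $\mathcal O$ when $K_1$ is large enough. It also has $\rho D\ge\sqrt\lambda-K$. Hence $J\le-1$ and $\omega\sinh(\eta J)\le-1/(K\sqrt N)$ there.

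The probability of a table is at least $(N+1)^{-4}e^{-N\,\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of its empirical distribution from the true one (Cover and Thomas, 2006, Theorem 11.1.4). In the state $(0,b)$, this divergence is the sum of the two marginal divergences and the empirical mutual information. Bounding the first two by Taylor's theorem and the third by the $\chi^2$ divergence gives
$$N\,\mathrm{KL}\le\frac{\tilde D^2}{2(1-\bar D^2)}+\frac{\xi^2}{2(1-\max\{b,\bar W\}^2)}+\frac{(X-DW/N)^2}{N(1-\bar D^2)(1-\bar W^2)}\le\Gamma+K,$$
where
$$\Gamma=\frac{\lambda^2}{2w^2}+\frac{(w-b\sqrt N)^2}2.$$
The last inequality uses $\lambda^2/N\le\bar c^2$ and $\tilde D^2=O(\lambda)$. It also uses that either $\xi=O(N^{-1/2})$, or $\xi^2$, $Nb^2$, and $N\bar W^2$ are all $O(\lambda)$. The expected negative part is therefore at least $K^{-1}N^{-9/2}e^{-\Gamma}$.

To compare this with (13), observe that
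$$\lambda(1-b)-\Gamma\ge\begin{cases}b\sqrt N\,(\sqrt\lambda/2-\bar c),&1\le b\sqrt N\le\sqrt\lambda,\\ \lambda/4,&\sqrt{\lambda/N}<b\le1/4,\\ \varepsilon\lambda-8\bar c^2,&1/4<b\le1-\varepsilon.\end{cases}$$
Each bound grows faster than $\log N$ by (2). Thus $H(d,b)<0$.

*Preparation for the remaining cases.* Write $b=s/\sqrt{N\lambda}$, and let $P^\dagger$ be the probability measure proportional to $\omega P_0$. On its support, $D$ and $W$ have a common sign $\iota$. By symmetry, $\iota$ is uniform on $\{-1,1\}$ and independent of $(X,M)$. For complex $|s|\le\sqrt\lambda$, (8) gives
$$|\beta W-\iota s|+|\rho D-\iota s|\le|s|M/\sqrt\lambda+O(N^{-1/2}).\tag{14}$$
Lemma A.2 gives $\mathbb E^\dagger[e^{3X/4+M}]\le K$. It also shows that the limiting distribution of $X$ has weights proportional to $e^{-k}$ on the nonnegative integers $k\equiv N\pmod 2$, with the weight at zero halved. Summing the geometric series,
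$$\mathbb E^\dagger[X]\to m=\begin{cases}\coth1\approx1.31,&N\text{ odd},\\ 2/\sinh2\approx0.55,&N\text{ even}.\end{cases}$$

*Case 3: $s_1\le s\le\sqrt\lambda$, for a large $s_1\ge2$ chosen here.* By (10), $H$ has the sign of $\mathbb E^\dagger[e^{\beta W}\sinh(\eta J)/\eta]$. When $J>0$, (14) bounds the integrand by
$$Ke^{\beta W+J/2}\le Ke^{s/2+X/2+M}.$$
The expected positive part is therefore at most $Ke^{s/2}$. With probability at least $1/4$, we have $\iota=1$ and $X+M\le K$. For large $s$, the integrand on this event is at most $-(s-K)e^{s-K}$. A sufficiently large constant $s_1$ thus gives $H(d,b)<0$.

*Case 4: $s\le s_1$.* Consider the even polynomial
$$F_N(s)=\frac{H(d,s/\sqrt{N\lambda})}{2d\,e^{-h^2/2}\,\mathbb E_0[\omega]}=e^{N\gamma+h^2/2}\,\mathbb E^\dagger\big[e^{\beta W}\sinh(\eta J)/d\big]$$
on the complex disc $|s|\le s_1+1$. The factor before the last expectation tends to one uniformly. By (14), the integrand is bounded in modulus by $Ke^{(X+M)/4}$. Its difference from $e^{\iota s}(X-\iota s)$ tends to zero uniformly in $s$ when $X+M$ is bounded. The exponential moment bound therefore yields, uniformly on the disc,
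$$F_N(s)\to F(s)=m\cosh s-s\sinh s.$$
By Cauchy's formula, $F_N''\to F''$ uniformly on $[-s_1,s_1]$. For real $s$,
$$F''(s)=(m-2)\cosh s-s\sinh s\le m-2<0.$$
For large $N$, the function $F_N$ is then even and strictly concave on $[-s_1,s_1]$, and so strictly decreasing on $[0,s_1]$. Moreover, $F(0)=m>0$, and $F(2)<0$ because $m<2\tanh2$. Together with Cases 1–3, this proves both claims. ∎

### A.3 Proofs of Theorem 1 and Proposition 2

Proposition 2 follows from (9), Lemma A.3(i), and symmetry.

For Theorem 1, take $h_0=0.1$ and $h_1=4$, and write $h=d\sqrt N$. If $h\le h_0$, every rule has regret at most $0.1/\sqrt N$. If $h\ge h_1$, then (7) shows that both $\delta^*$ and $\delta^{\rm nv}$ satisfy
$$\sqrt N\,R\le h\big(e^{-h^2/2}+e^{-3h^2/8}\big)+2\sqrt Ne^{-N/8}<0.1$$
for large $N$. Since $V^{\rm nv}\ge V^*>0.16/\sqrt N$ for large $N$, the worst-case states of both rules with $d>0$ have $h\in[h_0,h_1]$.

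By (9) and Lemma A.3(ii), the regret of $\delta^{\rm nv}$ is maximized at a state $\theta$ with $(d,b)=(d_N',0)$. At this state, $f_\theta-f_{\theta'}$ has the sign of $X$. Among credible rules, $\delta^{\rm nv}$ therefore maximizes the integrand in (5) at every sample, and does so uniquely when $X\ne0$. For any credible $\delta$,
$$\sup_{\vartheta}R(\delta,\vartheta)\ge\frac{R(\delta,\theta)+R(\delta,\theta')}2\ge R(\delta^{\rm nv},\theta)=V^{\rm nv}.$$
The second inequality is strict if $\delta$ differs from $\delta^{\rm nv}$ at a sample with $X\ne0$. ∎

### A.4 Proofs of Theorem 2 and Proposition 1

At $b=0$, equation (10) reads
$$H(d,0)=2(1-d^2)^{N/2}\,\mathbb E_0[\omega\sinh(X\operatorname{artanh}d)].\tag{15}$$
By Lemma A.2, uniformly for $h\in[0.1,4]$,
$$d\,H(d,0)\sim\frac{2h^2e^{-h^2/2}}N\,\Lambda_N\sum_{k\ge0,\ k\equiv N\ (\mathrm{mod}\ 2)}ke^{-k}.\tag{16}$$
The sum is $1/(2\sinh^21)$ for even $N$ and $\cosh1/(2\sinh^21)$ for odd $N$.

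Let $d_N$ maximize $G_N$. By Section A.3, $d_N'$ maximizes $G_N(d)+dH(d,0)$, and the maximum is $V^{\rm cr}$. Hence
$$d_NH(d_N,0)\le V^{\rm cr}-V^*\le d_N'H(d_N',0).$$
After multiplication by $\sqrt N$, both objectives converge uniformly on $[0.1,4]$ to $h\Phi(-h)$. Thus $\sqrt Nd_N$ and $\sqrt Nd_N'$ both tend to $h^*$. Substituting into (16) proves Theorem 2.

A rule as in Proposition 1 is credible for $c=0$. Applying (5) at $(d_N,0)$ shows that its worst-case regret is at least $V^*+d_NH(d_N,0)$, where $H$ is given by the exact formula (15) with $c=0$. Choose $k\in\{1,2\}$ with the parity of $N$. We have $\omega=1$ on $\{X=k,\ \tilde D\tilde W>2\}$. By the central limit theorem for $S_\pm$, this event has $P_0$-probability at least $1/(K\sqrt N)$. Since $d_N$ is of order $N^{-1/2}$, we obtain $d_NH(d_N,0)\ge N^{-3/2}/K$. ∎

### A.5 Proof of Proposition 3

Take $d>0$. By (6), the increase in regret is at most
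$$P_\theta(\mathcal O,\ f_\theta>f_{\theta'})=P_\theta(\mathcal O,\ X>\rho D).$$
If $Nd^2\ge3\lambda$, the claim follows from (7). Otherwise $d=O(N^{-1/4})$, and (8) gives $\rho=b+O(N^{-1/2})$.

Put $\xi=(W-Nb)/\sqrt{N(1-b^2)}$. Outside an event of probability at most $4e^{-N^{2/3}/K}$, both $|\tilde D|$ and $|\xi|$ are at most $N^{1/3}$. There, $\kappa\sim\lambda\sqrt{1-b^2}$ and $(\rho-b)D=o(\lambda)$. The inequalities $\rho D<X<DW/N-\kappa$ then imply $\tilde D\xi\ge(1-o(1))\lambda$, and hence
$$(\tilde D+\xi)^2\ge(4-o(1))\lambda.$$
The variable $\tilde D+\xi$ is $N^{-1/2}$ times a sum of bounded, independent, mean-zero terms, each with variance $2+o(1)$. Bernstein's inequality bounds the probability of the last display by $e^{-(1-o(1))\lambda}$. ∎

### A.6 Proof of Theorem 3

Write $x=\theta_3$. By (3), a credible rule adopts if $z_2>k_2$ and $z_1\ge-k_1$. Its regret therefore tends to zero uniformly as $x\to\infty$, and likewise as $x\to-\infty$. The set $\mathcal W$ of worst-case states of $\delta^{\rm nv}$ with $x>0$ is thus nonempty and compact.

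By (3), the set $\{L>0\}$ is increasing and the set $\{U<0\}$ is decreasing. So $\delta^{\rm nv}$ is nondecreasing in each coordinate. It depends nontrivially on both, which makes $\mathbb E_\theta[\delta^{\rm nv}]$ strictly increasing in $\theta_1$ and $\theta_2$. Every state in $\mathcal W$ therefore has $\theta_i=x-C_i$.

The naive rule rejects only if $z_2<0$ or $z_1<-k_1$, so its regret is at most $x[\Phi(C_2-x)+\bar\Phi(c+x)]$. Condition (4) now forces $C_2<x<C_1$ on $\mathcal W$. That is, $\theta_1<0<\theta_2$ on $\mathcal W$.

*Monotone rules.* Fix $\theta\in\mathcal W$ and $|z_2|\le k_2$. As a function of $z_1$, the difference $\psi=f_\theta-f_{-\theta}$ changes sign once, from positive to negative. Let $z_1^0$ be the point of $[-k_1,k_1]$ nearest to the crossing. If $\delta$ is nondecreasing in $z_1$, then
$$\int_{-k_1}^{k_1}\delta\psi\,dz_1\le\delta(z_1^0,z_2)\int_{-k_1}^{k_1}\psi\,dz_1\le\Big(\int_{-k_1}^{k_1}\psi\,dz_1\Big)_+.$$
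The last integral equals $P_\theta(|z_1|\le k_1)[\phi(z_2-\theta_2)-\phi(z_2+\theta_2)]$, which has the sign of $z_2$. Thus $\delta^{\rm nv}$ attains the bound. All credible rules agree almost everywhere outside the box. By (5), every credible rule nondecreasing in $z_1$ has worst-case regret at least $V^{\rm nv}$.

*Strict improvement.* Choose $0<\zeta<\min_{\mathcal W}|\theta_1|/\theta_2$. Let $\delta'$ equal $\mathbf 1\{z_2\ge\zeta z_1\}$ in the box and $\delta^{\rm nv}$ outside it. This symmetric rule switches from adoption to rejection on $\{0\le z_2<\zeta z_1\}$ within the box, and makes the reverse switch on the reflected set. On the first set, $f_\theta<f_{-\theta}$ for all $\theta\in\mathcal W$.

By (5) and compactness, the regret of $\delta'$ is below $V^{\rm nv}$ by a fixed margin on a neighborhood of $\mathcal W\cup-\mathcal W$. Outside that neighborhood, the same is true of $\delta^{\rm nv}$, and the regret of $\delta'$ is bounded. A mixture of the two rules with a small positive weight on $\delta'$ is therefore credible and has worst-case regret below $V^{\rm nv}$.

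*Positive price.* Put $g=C_1-x^*>0$ and $q=\bar\Phi(c+x^*)$. Consider the uniform prior on the four states $(\pm g,\epsilon^*,x^*)$ and $(\pm g,-\epsilon^*,-x^*)$. Under it, $z_1$ is independent of $(z_2,\theta_3)$, so $\delta^*$ is a Bayes rule, with Bayes regret $V^*$. The probability of $|z_1|>k_1$ is at least $q$. A credible rule must contradict $\delta^*$ on $\{z_1<-k_1,\ 0<z_2\le k_2\}$ and on its reflection. Hence
$$V^{\rm cr}-V^*\ge\frac{x^*q}2\int_0^{k_2}[\phi(z-\epsilon^*)-\phi(z+\epsilon^*)]\,dz>0.\tag{17}$$
This completes the proof. ∎

### A.7 Proof of Theorem 4

*Lower bounds.* The integral in (17) tends to $1-2p$, which gives the lower bound for $V^{\rm cr}$. At the state $(-g,\epsilon^*,x^*)$, the naive rule errs with probability at least
$$p+q\,P_\theta(0\le z_2\le k_2)-\bar\Phi(k_1+g)=p+q(1-p+o(1)).$$
This gives the lower bound for $V^{\rm nv}$.

*Construction.* Put $t=c+x^*$, so that $k_1=g+t$ and $q=\bar\Phi(t)$. Set
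$$j=g+2pt<k_1,\qquad\zeta=\frac q{2\phi(\epsilon^*)\bar\Phi(2pt)}.$$
Because $2p<1$, we have $\zeta\le e^{-c^2/K}$ for large $c$. Let $\delta$ agree with $\delta^{\rm nv}$ outside the box, and inside it set
$$\delta(z)=\mathbf 1\big\{z_2\ge\zeta\operatorname{sign}(z_1)\,\mathbf 1\{|z_1|>j\}\big\}.$$
This rule is credible and symmetric, so it suffices to consider $x>0$. Define
$$p_x=\Phi(C_2-x),\qquad l_\pm=P_\theta(\pm z_1>k_1),\qquad m_\pm=P_\theta(j<\pm z_1\le k_1).$$
When $z_1>k_1$, the rule rejects only if $z_2<-k_2$. Conditioning on $z_1$ and using $\theta_2\ge x-C_2$, its error probability is at most $p_x+\mathcal E$, where
$$\begin{aligned}\mathcal E={}&l_-(1-p_x)-l_+[p_x-\bar\Phi(c+x)]\\&+m_+[\Phi(C_2-x+\zeta)-p_x]-m_-[p_x-\Phi(C_2-x-\zeta)].\end{aligned}$$

*States with $|x-x^*|>c^{-2}$.* Since $\log(xp_x)$ has second derivative at most $-1/x^2$, we have $xp_x\le V^*-c^{-4}/K$. Also,
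$$x\mathcal E\le x\,[\bar\Phi(c+x)+\Phi(C_2-x+\zeta)-p_x]\le Ke^{-c^2/K}.$$
Regret at these states is below $V^*$ for large $c$.

*States with $|x-x^*|\le c^{-2}$.* Write $|\theta_1|=g+s$. Then $s$ ranges over a bounded set, and $s\le c^{-2}$ if $\theta_1<0$. Put
$$u=\frac{\bar\Phi(t-s)}{\bar\Phi(t)},\qquad v=\frac{\bar\Phi(2pt-s)}{\bar\Phi(2pt)}.$$
The normal hazard rate at $y$ is asymptotic to $y$. Integrating it gives $v=u^{2p+o(1)}$, uniformly in $s$.

For the subscript matching the sign of $\theta_1$, we have $l=qu$ and $\zeta\phi(\epsilon^*)m=qv/2-o(qu)$. For the other subscript, both $l$ and $\zeta m$ are $o(q)$, because $g>0$. Therefore
$$\frac{\mathcal E}q\le\begin{cases}(\tfrac12+o(1))\,v-(p-o(1))\,u+o(1),&\theta_1\ge0,\\ (1-p+o(1))\,u-(\tfrac12-o(1))\,v+o(1),&\theta_1<0.\end{cases}$$
The first expression is negative when $u$ exceeds a fixed constant. For bounded $u$, the inequality $u^{2p}\le1-2p+2pu$ bounds it by $\frac12-p+o(1)$. In the second expression, $u\le1+o(1)$ and so $v\ge u-o(1)$, which gives the same bound. Hence
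$$\sup_\theta R(\delta,\theta)\le V^*+x^*q\,(\tfrac12-p+o(1)).$$

Finally, setting $\zeta=0$ gives the naive rule and removes the terms in $v$. The same argument then yields $V^{\rm nv}\le V^*+x^*q\,(1-p+o(1))$. ∎
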